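# A Simpler Proof that Clause Learning with FirstNewCut Can Outperform Proper Natural Refinements of Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

Beame, Kautz, and Sabharwal (2004) formulated clause learning as a nondeterministic proof system (CL) and compared it with refinements of general resolution (RES) that are natural, meaning that restricting variables never makes a formula harder. They showed that if such a refinement is weaker than RES by a factor $f(n)$ on some formulas, then it is weaker than CL by the same factor on some other formulas. Here CL uses the FirstNewCut learning scheme and no restarts. This paper gives a simpler proof of that theorem, in the same model and with the same factor. We add one fresh literal to every clause, which stops all unit propagation between conflicts, together with binary clauses through which a single branch can falsify any clause over the original variables. Each resolution step then costs one branch from decision level zero. The new formula depends only on the original formula and a bound on its refutation size.

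## 1. Introduction

Complete satisfiability solvers owe much of their success to clause learning (Marques-Silva & Sakallah, 1996), which lets the DPLL backtracking procedure (Davis et al., 1962) record a reason for each failure and use it again. Proof complexity offers a way to measure this gain. One regards a run on an unsatisfiable formula as a proof, and compares the shortest such proofs with those of familiar systems.

Beame, Kautz, and Sabharwal (2004) began this study by defining the proof system CL. Their first main theorem concerns CL with the FirstNewCut scheme and no restarts. It says that any gap between general resolution (RES) and one of its natural refinements reappears, on suitable formulas, as a gap between CL and that refinement. This theorem is our subject. We do not revisit their separate result on restarts, a topic developed further by Pipatsrisawat and Darwiche (2011) and Atserias et al. (2011).

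The original proof builds a *proof trace extension* from a given refutation, with one new variable for each derived clause. It normalizes the refutation, follows the solver by an induction on learned clauses, assigned variables and decision levels, and handles the last inferences separately. Later work replaced the extension by formulas that do not depend on the refutation. Buss et al. (2008) do so by converting the refutation into a tree with input lemmas, making that tree regular, and simulating it with a solver that may keep branching after a conflict. Hertel et al. (2008) work with pool proofs, and Beame and Sabharwal (2014) with solvers that learn asserting clauses. These results reach other models of clause learning, but they take longer to prove and allow polynomial overhead. For regular resolution in particular, Bonet et al. (2014) avoid new variables through a detailed analysis of specific formulas. To our knowledge, the original argument has remained the shortest one for the general theorem.

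The observation behind this paper is that there is no solver state to follow if no unit clause appears until the very end. We arrange this by adding the same fresh literal $z$ to every clause. Resolvents inherit $z$, so the first unit clause to be learned is $(z)$, which stands for the empty clause. Every inference, including the last, is then simulated in the same way, starting with all original variables unassigned. The normalization, the count of decision levels and the separate treatment of the last inferences all disappear. So does a case that the original induction leaves untreated, in which propagation assigns a trace variable before its turn (Section 3.2).

Several ingredients come from earlier work. The plan of spending one new variable per inference, and recovering the hard formula by a restriction, is due to Beame et al. (2004). Letting one new literal imply every old literal is the device used in the variable extensions of Buss et al. (2008). Disabling clauses with an extra literal is standard in incremental SAT solving (Eén & Sörensson, 2003). Our contribution is to combine them so that the theorem follows from the inspection of a single conflict graph.

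## 2. Preliminaries

We treat a CNF formula as a set of clauses and a clause as a set of literals, and write $\Lambda$ for the empty clause. For a partial assignment $\rho$, the formula $F|_\rho$ results from $F$ by deleting satisfied clauses and false literals. The notions below are those of Beame et al. (2004). None of their lemmas is used.

### 2.1 Resolution and Its Refinements

The resolution rule derives $(A \vee B)$ from the *parents* $(A \vee y)$ and $(B \vee \neg y)$. A RES refutation of $F$ is a sequence of clauses ending in $\Lambda$, each taken from $F$ or derived from two earlier ones. Its size is its number of clauses. As usual, $y$ does not occur in $A$ or $B$, and no clause of a refutation contains complementary literals.¹ We write $\mathcal{C}_S(F)$ for the least size of a refutation of $F$ in a proof system $S$.

**Definition 1.** A *refinement* of RES is a proof system $S$ whose proofs are RES proofs. It is *natural* if $\mathcal{C}_S(F|_\rho) \le \mathcal{C}_S(F)$ for all $F$ and $\rho$. It is *$f(n)$-proper* if some *witnessing family* $\{F_n\}$ of unsatisfiable formulas satisfies $\mathcal{C}_S(F_n) \ge f(n) \cdot \mathcal{C}_{\mathsf{RES}}(F_n)$.

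The following known fact is needed only for Corollary 1.

**Proposition 1 (Bonet et al., 2000; Alekhnovich et al., 2007).** *Let $S$ be tree-like, regular, or Davis-Putnam resolution. Then $S$ is natural, and there are formulas of size $n^{O(1)}$ that have RES refutations of size $n^{O(1)}$ but require size $2^{n^{\Omega(1)}}$ in $S$.*

> ¹ This convention does not affect minimum size. Go through a refutation in order, replacing each non-tautological derived clause by a subclause. If neither parent is a tautology, resolve their replacements, or reuse one that has lost the resolved variable. If one parent is a tautology, the other is a subclause of the resolvent, and its replacement can be reused. The tautologies can then be dropped.

### 2.2 Clause Learning Proofs

A clause is *known* if it is an initial clause or has been learned. The solver follows a *branching sequence* $\sigma$ of literals. Whenever unit propagation finishes without a conflict, it takes the next literal of $\sigma$, skipping any that are assigned, and sets it to FALSE. The negation of that literal becomes a *decision literal*. Whenever propagation reaches a conflict, the solver selects a conflict graph.

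**Definition 2.** A *conflict graph* is a directed acyclic graph, whose nodes are $\Lambda$ and distinct literals, such that:

1. Exactly one variable occurs in the graph with both signs. These two *conflict literals* are the predecessors of $\Lambda$.
2. From every node there is a path to $\Lambda$.
3. Each literal $l$ either was set by branching and has no predecessors, or has exactly the predecessors $\neg l_1, \ldots, \neg l_r$ for some known clause $(l_1 \vee \cdots \vee l_r \vee l)$.

A *cut* divides this graph into a *reason side*, containing the decision literals, and a *conflict side*, containing $\Lambda$ and at least one conflict literal. Its *frontier* is the set of reason side nodes with an edge to the conflict side. Its *conflict clause* consists of the negations of the frontier literals.

The solver learns one conflict clause and backtracks. In our runs only one decision is open at a time, so ordinary and fast backtracking agree: the decision and its consequences are undone, and the decision variable is flipped. The solver is at *decision level zero* when no decision is open, that is, when no branch remains to be flipped.

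A *CL proof* is a run that ends in a conflict at decision level zero, and its size is $|\sigma|$. The system is nondeterministic. A proof may choose $\sigma$, the conflict graphs, and anything that the learning scheme leaves unspecified. The original argument uses these freedoms as well.

### 2.3 The FirstNewCut Scheme

To *minimize* a cut, repeatedly move to the conflict side a non-decision frontier node whose predecessors all lie in the frontier.

**Definition 3.** *FirstNewCut* begins with only $\Lambda$ and one conflict literal on the conflict side. As long as the minimized conflict clause is known, it chooses a conflict side node and moves that node's non-decision predecessors to the conflict side. It learns the first minimized conflict clause that is not known.

From here on, CL uses FirstNewCut and no restarts.

## 3. Separating Clause Learning from Natural Refinements of RES

We turn a formula $F$ into one that restricts to $F$ and on which CL can carry out a resolution step with a single branch.

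### 3.1 The Switch Extension

**Definition 4.** Let $F$ be a CNF formula, let $s \ge 1$, and let $z, w, t_1, \ldots, t_s$ be new variables. The *switch extension* $SW(F,s)$ consists of

- the *guarded clauses* $(C \vee z)$, for $C \in F$;
- the *switch clauses* $(t_i \vee l)$, where $1 \le i \le s$ and $l$ is $\neg z$ or any literal over the variables of $F$;
- the two clauses $(\neg z \vee w)$ and $(\neg z \vee \neg w)$.

**Lemma 1.** *If $\Lambda \notin F$ and $F$ has a RES refutation of size at most $s$, then $\mathcal{C}_{\mathsf{CL}}(SW(F,s)) < s$ for CL with FirstNewCut and no restarts.*

*Proof.* List the distinct clauses of the refutation that are not in $F$, in order of first appearance and stopping at $\Lambda$, as $C_1, \ldots, C_k = \Lambda$. Then $k < s$. Put $D_i = (C_i \vee z)$. We show that under the branching sequence $(t_1, \ldots, t_k)$, the $i^{th}$ branch learns $D_i$ and returns to decision level zero.

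Suppose this holds for the earlier branches. Every known clause has at least two literals, and none contains any $\neg t_j$. The flipped variables $t_1, \ldots, t_{i-1}$ therefore propagate nothing, and the solver goes on to set $t_i$ to FALSE.

The clause $D_i$ is not yet known, but it is the resolvent $(A \vee B)$ of two known clauses $(A \vee y)$ and $(B \vee \neg y)$, namely the parents of $C_i$ with $z$ added. Through the switch clauses, $\neg t_i$ implies $\neg l$ for each $l \in D_i$. These literals imply $y$ and $\neg y$. Select the resulting conflict graph, shown in Figure 1.

```
             ┌──►  ¬a  (a ∈ A)  ──┊──►   y  ──┐
    ¬t_i  ───┤                    ┊           ├──►  Λ
             └──►  ¬b  (b ∈ B)  ──┊──►  ¬y  ──┘

              reason side         ┊   conflict side
```

Figure 1: The conflict graph of the $i^{th}$ branch, with the cut that yields $D_i$. A literal common to $A$ and $B$ contributes one node.

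Start FirstNewCut with conflict side $\{\Lambda, y\}$, whose clause is $(A \vee y)$. Minimization cannot move a node $\neg l$ with $l \in D_i$, because its predecessor $\neg t_i$ is outside the frontier. So either minimization moves $\neg y$, or the clause stays known and we move $\neg y$ by choosing the node $\Lambda$. Both cases give the cut in Figure 1. Its clause $D_i$ is minimized and new, so the solver learns it and undoes its only open decision.

After $k$ branches the solver knows $D_k = (z)$, which implies both $w$ and $\neg w$ at decision level zero. □

This already gives the theorem. Since the size of a CL proof counts only branches, a ratio alone says little about formulas that unit propagation refutes outright. We therefore state the lower and upper bounds separately as well.

**Theorem 1 (Beame et al., 2004, Theorem 1).** *Let $S$ be an $f(n)$-proper natural refinement of RES with witnessing family $\{F_n\}$, and let CL use FirstNewCut and no restarts. There are formulas $\{G_n\}$, of length polynomial in the length of $F_n$ and in $\mathcal{C}_{\mathsf{RES}}(F_n)$, such that*

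$$\mathcal{C}_S(G_n) \ge \mathcal{C}_S(F_n) \qquad\text{and}\qquad \mathcal{C}_{\mathsf{CL}}(G_n) < \mathcal{C}_{\mathsf{RES}}(F_n).$$

*In particular, $\mathcal{C}_S(G_n) \ge f(n) \cdot \mathcal{C}_{\mathsf{CL}}(G_n)$.*

*Proof.* If $\Lambda \in F_n$, no branching is needed and we take $G_n = F_n$. Otherwise let $s = \mathcal{C}_{\mathsf{RES}}(F_n)$ and $G_n = SW(F_n, s)$. When $F_n$ has $m$ variables, this adds one literal to each clause and $s(2m+1)+2$ binary clauses. Setting $z$ to FALSE and every $t_i$ to TRUE restricts $G_n$ to exactly $F_n$, so the first inequality holds because $S$ is natural. The second is Lemma 1. □

Applying the theorem to the formulas of Proposition 1, we obtain:

**Corollary 1.** *For each of tree-like, regular, and Davis-Putnam resolution, there are formulas of size $n^{O(1)}$ that require refutations of size $2^{n^{\Omega(1)}}$ in that system, but have CL proofs of size $n^{O(1)}$ with FirstNewCut and no restarts.*

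### 3.2 Remarks on the Construction

The proof is complete. The following remarks explain the role of $z$ and show that the theorem survives two changes in the model.

**Why the guard helps.** The proof trace extension leaves $F$ unchanged and adds $(\neg l \vee t_C)$ for each literal $l$ of a derived clause $C$. Its analysis asserts that branching on the variables $t_C$ in order learns the clauses $C$ in order. Unit clauses, whether initial or learned, can upset this. Suppose $F$ contains $(a)$, $(\neg a \vee b)$, $(b \vee c)$ and $(b \vee \neg c)$, and the refutation begins by deriving $(b)$ from the last two. Propagation sets $t_{(b)}$ before any branching, so its branch is skipped and $(b)$ is not learned, although later steps use it as a parent. A complete argument along those lines has to account for values implied between branches. With $z$ present there are none.

**Solvers that stop at the first falsified clause.** A branch on $SW(F,s)$ creates many conflicts, and Lemma 1 selects one, as CL permits. Theorem 1 remains true if the solver may choose its order of propagation but must stop as soon as a clause is falsified. To see this, take a refutation with the least number of derived clauses, and keep only the switch clauses $(t_i \vee \neg l)$ with $l \in D_i$. These are the only ones used above, and the formula still restricts to $F$, though it now depends on the refutation.

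No clause of $F \cup \{C_1, \ldots, C_{i-1}\}$ is a subclause of $C_i$. Otherwise we could use it in place of $C_i$, pass to subclauses as in footnote 1, and save a step. Hence propagating $\neg l$ for all $l \in D_i$ falsifies no known clause. Propagating $y$ next falsifies $(B \vee \neg y)$, so Figure 1 describes a conflict found at the first opportunity.

**Solvers that do not flip.** Lemma 1 makes no use of the flipped values. If backtracking simply leaves the decision variable unassigned, the sequence $(t_1, \ldots, t_1)$ of length $k$ works by the same proof. For such solvers one can use $SW(F,1)$, which has three new variables and depends on $F$ alone.

## 4. Conclusion

This paper has reduced the separation of CL from proper natural refinements of RES to one repeated step: branch on a fresh variable, learn a resolvent, and return to decision level zero. The guard literal makes every repetition start from the same assignment to the original variables, namely the empty one.

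Like the original proof, ours relies on auxiliary variables, on nondeterministic choices, and on FirstNewCut. It does not decide whether CL without restarts can efficiently simulate RES on the unmodified formula.
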